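\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,hyperref}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newenvironment{proof}{\par\noindent\underline{Proof}: }{\hfill$\square$\par\medskip}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Res}{\operatorname*{Res}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\fp}{\mathfrak p}
\newcommand{\nl}{n_{\rm loc}}
\newcommand{\jb}[1]{\langle #1\rangle}

\begin{document}
\sloppy

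\begin{center}
{\large\bf Critical slowing down of random matrices at the $(2m,1)$ points:\\ the relaxation time at the merging of two cuts}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bf Abstract}: In this article, we determine the order of the relaxation time (the inverse spectral gap) of the Langevin dynamics of the $N\times N$ Hermitian matrix model when two cuts merge with degeneracy $2m$. We assume that the potential is polynomial, that the limiting support is one interval, and that the polynomial factor of the limiting density has no real zero other than the merging point. For every $m\ge1$, throughout the double scaling window, the relaxation time lies between two constant multiples of $N^{\frac{2m-1}{2m+1}}\log N$. The slow variable is the number of eigenvalues on one side of the merging point. The proof combines loop equations out of equilibrium, a unicity lemma for the rescaled spectral curve, a convexity estimate and determinantal formulae.
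\end{quote}

\tableofcontents

\section{Introduction}

Critical points of the Hermitian matrix model are classified by the way the density of eigenvalues vanishes. When two cuts merge, it behaves like $x^{2m}$ at an interior point. For $m=1$ the limiting kernel is built on the Painlev\'e II equation \cite{BI,CK}. Bleher and Eynard \cite{BE} related higher values of $m$ to the Painlev\'e II hierarchy. Marchal and Cafasso \cite{MC} then identified, as formal expansions, the rescaled correlation functions with the determinantal formulae of the $(2m,1)$ model. These works describe the static side of the transition. A continuous phase transition also has a dynamical exponent, which says how slowly the critical system returns to equilibrium. For a matrix model the natural dynamics is the Langevin equation, whose eigenvalues perform Dyson's Brownian motion \cite{Dy} and whose generator is the Hamiltonian of stochastic quantization \cite{MP}.

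Here we compute this exponent for every $m$, together with its logarithmic correction. Take a polynomial potential whose equilibrium density at the temperature $T_c$ is proportional to $x^{2m}h(x)\sqrt{(b-x)(x-a)}$, where $a<0<b$ and the polynomial $h$ is positive on $\R$. The potentials of \cite{MC} correspond to a constant $h$. We prove that for $T-T_c=O(N^{-2m/(2m+1)})$ the relaxation time is bounded above and below by constant multiples of
\[
N^{\frac{2m-1}{2m+1}}\log N .
\]
For the double well $x^4/4-x^2$ this is $N^{1/3}\log N$. The bounds hold for the eigenvalues and for the full matrix, and all the relevant couplings may be detuned along with the temperature. The complete statement is Theorem \ref{main}.

For uniformly convex potentials the relaxation time is bounded, by log-concavity; see Chafa\"i and Lehec \cite{CL}. A potential with a merging point is never convex. The closest non-convex results that we know concern the limiting equation $N=\infty$. Donati-Martin, Groux and Ma\"ida \cite{DGM} proved its convergence to equilibrium for the quartic double well, up to and including the critical value, without a rate; see also \cite{Mu}. The critical behaviour of the gap is understood in mean-field spin systems \cite{DLP,BM}, and there are uniform bounds for non-singular mean-field interactions \cite{BBD}. In our case the bottleneck is microscopic and is created by the singular interaction. We are not aware of an earlier polynomial upper bound at any merging point.

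The proof has three parts. In Section \ref{sloop} we show that every state of moderate Dirichlet energy is rigid down to the double scaling length. Loop equations are a standard way to prove rigidity at equilibrium \cite{BMP}. As stressed in \cite{MC}, they leave a polynomial undetermined, and we determine it at each scale by a maximum principle. In Section \ref{sconv} we show that the Hamiltonian is convex on rigid configurations, except in a bounded number of coordinates. This is a critical counterpart of the convexification of Bourgade, Erd\H os and Yau \cite{BEY}. It reduces the problem to the number of eigenvalues on the left of the merging point, which we study in Section \ref{sdet} by determinantal formulae. Section \ref{sglue} assembles these parts in the manner of Markov chain decomposition \cite{MR}.

\section{Langevin dynamics of random matrices: the merging of two cuts}

\subsection{Hermitian matrix models and relaxation time}

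Give the $N\times N$ Hermitian matrices the Euclidean norm $(\Tr M^2)^{1/2}$, and let $B_t$ be the corresponding Brownian motion. The measure $Z_N^{-1}e^{-N\Tr V(M)}dM$ is reversible for
\[
dM_t=-V'(M_t)\,dt+\sqrt{2/N}\,dB_t .
\]
We call \emph{observable} a locally Lipschitz real function $f$ such that $f$ and $|\nabla f|$ are square integrable. The \emph{relaxation time} is the inverse of the spectral gap:
\begin{equation}\label{tau}
\tau_N=\sup_f\frac{N\Var f}{\E|\nabla f|^2},
\end{equation}
where $f$ ranges over non-constant observables. The ordered eigenvalues $x_1<\dots<x_N$ have the law
\[
d\PP\propto e^{-H}dx_1\cdots dx_N,\qquad H=N\sum_iV(x_i)-2\sum_{i<j}\log(x_j-x_i).
\]
Restricting (\ref{tau}) to functions of the eigenvalues gives the relaxation time $\tau_N^{\rm eig}\le\tau_N$ of Dyson's Brownian motion. Until Section \ref{smatrix}, all observables are functions of the eigenvalues.

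\subsection{Singular densities and the double scaling window}

Fix $m\ge1$ and put
\[
\boxed{\ell=N^{-\frac1{2m+1}}}
\]

\begin{definition}\label{crit}
A sequence of real polynomials $V=V_N$ is critical of order $m$ if, as $z\to\infty$,
\[
V'(z)=p(z)h(z)\sigma(z)+\frac2z+O(z^{-2}),\qquad \sigma(z)=\sqrt{(z-a)(z-b)}\sim z,
\]
where $p,h,a,b$ depend on $N$ in the following way:
\begin{enumerate}
\item $p$ is a monic real polynomial of degree $2m$ whose complex zeros are $O(\ell)$;
\item $h$ is a real polynomial converging to a polynomial $h_\infty$ of the same degree, with $h_\infty>0$ on $\R$;
\item $a\to a_\infty<0$ and $b\to b_\infty>0$.
\end{enumerate}
\end{definition}

The function
\[
\rho(x)=\frac1{2\pi}\,p(x)h(x)\sqrt{(b-x)(x-a)}\;\mathbf 1_{[a,b]}(x)
\]
then has mass one and Stieltjes transform $\frac12(V'-ph\sigma)$. It may be negative on a set of size $O(\ell)$, so both sides of the transition are allowed.

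\medskip\noindent\underline{Example}: Let $V_c$ satisfy the definition with $p=z^{2m}$ and $h,a,b$ fixed, and normalize $T_c=1$. Then $V_c/T$ is critical of order $m$ whenever $T-1=O(\ell^{2m})$. Indeed, the endpoints are fixed by requiring that the coefficients of $z^{-1}$ and $z^{-2}$ in $V_c'/\sigma$ be $0$ and $2T$. At $T=1$ the Jacobian of these two coefficients in $(a,b)$ is $\frac14(b-a)(ab)^{2m}h(a)h(b)\ne0$. Hence $a$, $b$ and the polynomial part of $V_c'/\sigma$ are analytic in $T$, and the $2m$ small zeros of the latter are $O(|T-1|^{1/2m})$. After a translation, this covers the densities $(x-b\epsilon)^{2m}\sqrt{b^2-x^2}$ of \cite{MC}.

\subsection{Notation}

We fix a critical sequence and always take $N$ large. Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, may depend on the sequence but not on $N$ or on the configuration. We write $\mathbb C_+$ for the upper half-plane, $\jb x_r=\sqrt{x^2+r^2}$ and $\jb x=\jb x_\ell$. Set
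\[
Y(z)=\sum_i\frac1{z-x_i}-\frac N2V'(z),\qquad Y_0=-\frac N2\,ph\sigma,\qquad w(z)=Y(z)-Y_0(z)=\int\frac{d\nu(x)}{z-x},
\]
where $\nu=\sum_i\delta_{x_i}-N\rho\,dx$. The \emph{filling number}, its nominal value and the discrepancy measured from the origin are
\[
\cN=\#\{i:x_i\le0\},\qquad n_0=N\int_a^0\rho,\qquad D(x)=\#\{i:x_i\le x\}-\cN-N\int_0^x\rho .
\]

\section{Loop equations out of equilibrium}\label{sloop}

Let $\mathcal Q(\kappa)$ be the set of probability measures $\Q=f^2\PP$ with $f$ an observable such that $\ell^2\E|\nabla f|^2\le\kappa$. The goal of this section is to show that all these measures live on rigid configurations.

\subsection{A priori bounds}

For $0<r\le1$ we measure the size of $Y$ at scale $r$ by
\[
\Lambda_r=1+\frac1{Nr^{2m}}\sum_{j=1}^{m+1}|Y(ijr)| .
\]

\begin{lemma}\label{apriori}
For every configuration, $\sum_i\jb{x_i}_r^{-2m-2}\lesssim N\Lambda_r/r$. Moreover, for each $L\ge1$,
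\begin{equation}\label{dec}
Y(z)=\sum_{|x_i|\le2Lr}\frac1{z-x_i}+Z(z).
\end{equation}
The sum has at most $C_LNr^{2m+1}\Lambda_r$ terms. On $|z|\le Lr$ the function $Z$ is holomorphic, real for real $z$, and bounded by $C_LNr^{2m}\Lambda_r$.
\end{lemma}

\begin{proof}
Let $q(z)=\prod_{j=1}^{m+1}(z^2+j^2r^2)$. Let $I$ be the polynomial of degree at most $2m+1$ interpolating $Y$ at the zeros of $q$, and let $V_1$ be the quotient of $V'$ by $q$. Then
\[
Y(z)=I(z)+\sum_i\frac{q(z)}{(z-x_i)q(x_i)}-\frac N2q(z)V_1(z).
\]
By Lagrange's formula the coefficient of $z^j$ in $I$ is $O(Nr^{2m-j}\Lambda_r)$. For $j=2m+1$ it also equals $-\sum_i1/q(x_i)+O(N)$. This gives the first bound and the number of terms. If $|x_i|\le2Lr$, the $i$th summand differs from $1/(z-x_i)$ by a polynomial of size $O_L(1/r)$. Otherwise it is $O_L(r^{2m+1}/q(x_i))$. Summing over $i$ bounds $Z$.
\end{proof}

\subsection{A localized loop equation}

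For a smooth function $g$ write $g[x,y]=\frac{g(x)-g(y)}{x-y}$, $g[x,x]=g'(x)$, and
\[
\partial_g=\sum_ig(x_i)\partial_i,\qquad A[g]=N\sum_iV'(x_i)g(x_i)-\sum_{i,j}g[x_i,x_j].
\]
The loop equation is the integration by parts formula
\begin{equation}\label{ibp}
\E\big[\Phi A[g]\big]=\E[\partial_g\Phi].
\end{equation}
We use it when $g$, $g'$ and $V'g$ are bounded and $\Phi$ is locally Lipschitz with $\Phi,\nabla\Phi$ integrable. There is no boundary term, since $e^{-H}$ vanishes when two eigenvalues meet.

Let $\Gamma\subset\mathbb C_+$ be a union of small disjoint circles centred at the zeros of $h_\infty$ in $\mathbb C_+$. It is empty if $h$ is constant. We write $\|\cdot\|_\Gamma$ for the norm of $L^2(\Gamma)$. Fix $r_0\in(0,1)$ so small that the disc $|z|\le8mr_0$ is disjoint from these circles, their interiors and the points $a_\infty,b_\infty$. For $\ell\le r\le r_0$ and $\eta=\Im z>0$ we take
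\begin{equation}\label{gz}
g(x)=\frac1{(z-x)\omega(x)},\qquad\omega(x)=h(x)\prod_{j=1}^m(x^2+j^2r^2).
\end{equation}
The pair $(z,r)$ is called \emph{admissible} if, for a fixed $c_1>0$,
\[
r\le|z|\le1/c_1,\qquad {\rm dist}(z,\{\omega=0\})\ge c_1|z|,\qquad N\eta|z|^{2m}\ge c_1 .
\]
Constants may depend on $c_1$, of which only finitely many values will be used.

The function $\Delta=Y^2-Y_0^2=w(w+2Y_0)$ is rational and real, and it is $O(\zeta^{\deg\omega-1})$ as $\zeta\to\infty$. So $g\Delta$ has no residue at infinity. Its residues at the points $x_i$ add up to $-A[g]$. Therefore
\begin{equation}\label{loop}
\boxed{\frac{\Delta(z)}{\omega(z)}=\sum_{\omega(\zeta)=0}\Res_\zeta\frac{\Delta(\zeta)}{(z-\zeta)\omega(\zeta)}-A[g]}
\end{equation}
The sum of residues, multiplied by $\omega(z)$, is a real polynomial of degree less than $\deg\omega$. To estimate the last term, put
\[
\Lambda=\Lambda_r+\frac{|Y(z)|}{N|z|^{2m}},\qquad W=\frac{N\Lambda}\eta,\qquad\xi(z,r)=\frac{|A[g]|}{W}.
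\]

\begin{lemma}\label{resid}
Let $(z,r)$ be admissible. Then $|\partial_g\overline{A[g]}|\lesssim W^2$ for every configuration, and $\E_\Q\,\xi(z,r)^2\lesssim1+\kappa$ for every $\Q\in\mathcal Q(\kappa)$.
\end{lemma}

\begin{proof}
Write $A=A[g]$ and $\phi(x)=\jb x_r^{-2m}\big(r\jb x_r^{-2}+\eta|z-x|^{-2}\big)$. We first claim that
\begin{equation}\label{phi}
\sum_i\phi(x_i)\lesssim N\Lambda .
\end{equation}
The first half is Lemma \ref{apriori}. For the second, note that $|\omega(z)|\asymp|z|^{2m}$, that the residues of $g$ at $\pm ijr$ are $O(r^{1-2m}/|z|)$, and that $Y=O(N)$ near the zeros of $h$. The residue theorem for $gY$ thus gives $\sum_ig(x_i)=O(N\Lambda)$. Taking imaginary parts, $\sum_i\eta|z-x_i|^{-2}/\omega(x_i)\lesssim N\Lambda$. Now $\omega(x)\asymp\jb x_r^{2m}$ on $|x|\le2/c_1$, and the other eigenvalues contribute $O(N)$ to (\ref{phi}). This proves the claim.

Next, $|g(x)|\lesssim\jb x_r^{-2m}|z-x|^{-1}$. One of $\jb x_r$ and $|z-x|$ is at least $|z|/2$, and in both cases $|g|^2\lesssim\ell^{1-2m}\phi/\eta^2$. Differentiating (\ref{loop}) and the definition of $\Lambda$ gives
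\[
|\partial_iA|\lesssim N\Lambda\Big(\frac1{|z-x_i|^2}+\frac r{|z|\jb{x_i}_r^2}\Big),\qquad
|\partial_i\Lambda|\lesssim\frac r{\jb{x_i}_r^2}+\frac\eta{|z-x_i|^2}.
\]
The second bound uses $Nr^{2m+1}\ge1$ and $N\eta|z|^{2m}\ge c_1$. With (\ref{phi}) we obtain
\[
\ell^{-2}\sum_i|g(x_i)|^2\lesssim W^2,\qquad|\partial_g\bar A|\lesssim W^2,\qquad|\partial_gW|\lesssim W^2 .
\]
Apply (\ref{ibp}) to $\Phi=f^2\bar A/W^2$. By Cauchy--Schwarz, the finite number $X=\E_\Q\xi^2$ satisfies $X\lesssim\sqrt{\kappa X}+1+\sqrt X$.
\end{proof}

\subsection{Unicity of the spectral curve}

When $A[g]$ is negligible, (\ref{loop}) says that $Y^2-Y_0^2$ is a polynomial of low degree. We now show that positivity of the density forces it to vanish, both for the full curve and for the rescaled one.

\begin{lemma}\label{uni}
Let $y$ be holomorphic in $\mathbb C_+$, and assume one of the following:
\begin{enumerate}
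\item $y_0=-\frac12z^{2m}h_\infty(z)\sqrt{(z-a_\infty)(z-b_\infty)}$, the difference $y^2-y_0^2$ is a real polynomial of degree less than $2m+\deg h_\infty$, and $y/y_0\to1$ as $z\to i\infty$;
\item $y_0=-i\lambda z^{2m}$ with $\lambda>0$, and $y^2-y_0^2$ is a real polynomial of degree less than $2m$.
\end{enumerate}
As a square root of a polynomial, $y$ extends continuously to $\R$. If $\Im y\le0$ on $\R$, then $y=y_0$.
\end{lemma}

\begin{proof}
The ratio $y/y_0$ tends to $\pm1$ at infinity, and in both cases the hypotheses select $+1$. Hence $y-y_0=i\beta/z+O(z^{-2})$ with $\beta$ real, and $\beta=0$ in case 1. Let $\varphi$ be the imaginary part of a primitive of $y-y_0$, normalized by $\varphi=\beta\log|z|+o(1)$. It is harmonic and $C^1$ up to $\R$. With $z=x+i\eta$,
\[
\partial_x\varphi=\Im(y-y_0),\qquad\partial_\eta\varphi=\Re(y-y_0).
\]
Suppose $\varphi\not\equiv0$. Then $\varphi$ has a global maximum or minimum which is attained exactly on a non-empty compact subset of $\R$. In case 1 we can take a positive maximum or a negative minimum. Let $x_0$ be the rightmost maximum point, or the leftmost minimum point.

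There are real points arbitrarily close to $x_0$ where $\partial_x\varphi<0$. At these points $\Im y<\Im y_0\le0$, so $\Re y=0$ because $y^2$ is real. Thus $\Re y(x_0)=0$. Hopf's lemma now gives $\Re y_0(x_0)>0$ at a maximum and $\Re y_0(x_0)<0$ at a minimum. This is impossible in case 2.

In case 1 it places a maximum in $(-\infty,a_\infty)$ and a minimum in $(b_\infty,\infty)$. On these half-lines $\partial_x\varphi=\Im y\le0$, and $\varphi(\pm\infty)=0$. So $\varphi\le0$ on the first and $\varphi\ge0$ on the second, a contradiction.
\end{proof}

\noindent\underline{Note}: Case 1 is a uniqueness statement for stationary measures, proved for the quartic potential by an algebraic method in \cite{DGM}. The comparison principle for distribution functions under the Dyson flow is developed in \cite{BDLL}.

\subsection{Descent to the double scaling length and rigidity}

We call \emph{dyadic} the numbers $2^{-j}r_0$, $j\ge0$. Let $\gamma$ be the segment $[1+i,1+2i]$, and set
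\[
\Xi_r=\int_\gamma\xi(r\zeta,r)^2|d\zeta|+\int_\Gamma\xi(z,r)^2|dz| .
\]
For dyadic $r_*\ge\ell$, let $\Omega(r_*)$ be the event that $\Xi_r\le r/\ell$ for all dyadic $r\ge r_*$. Lemma \ref{resid} and Markov's inequality give
\begin{equation}\label{Omega}
\Q(\Omega(r_*)^c)\lesssim(1+\kappa)\,\ell/r_*,\qquad\Q\in\mathcal Q(\kappa).
\end{equation}

\begin{proposition}\label{descent}
Uniformly on $\Omega(r_0)$, we have $w=o(N)$ on compact subsets of $\mathbb C_+$. Moreover there are constants $\Lambda_*,C_*$ such that, for $r_*\ge C_*\ell$, on $\Omega(r_*)$,
\[
\Lambda_r\le\Lambda_*\quad\text{and}\quad\|w\|_\Gamma\lesssim Nr^{2m+1}\qquad\text{for all dyadic }r\ge r_* .
\]
\end{proposition}

\begin{proof}
Take any configurations in $\Omega(r_0)$ with $N\to\infty$. Along a subsequence, $Y/N$ converges to $y=\int\frac{d\mu(x)}{z-x}-\frac12V_\infty'$, where $\mu\ge0$ has mass at most one. Divide (\ref{loop}), with $r=r_0$, by $N^2$. Its last term tends to $0$ in $L^2(r_0\gamma)$. So case 1 of Lemma \ref{uni} applies to $y$, and the first assertion follows.

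Since $Y_0/h$ is holomorphic near the zeros of $h$, we may replace $\Delta$ by $w^2$ in the residues at these zeros. For admissible $(z,r)$, equation (\ref{loop}) becomes
\begin{equation}\label{loop2}
\frac{\Delta(z)}{\omega(z)}=\frac{\Pi_r(z)}{\prod_{j=1}^m(z^2+j^2r^2)}+O\Big(\|w\|_\Gamma^2+\frac{N\Lambda\,\xi(z,r)}\eta\Big).
\end{equation}
Here $\Pi_r$ is a real polynomial of degree less than $2m$. The fraction containing it collects the residues at $\pm ijr$, so it is $O(N^2r^{2m+1}\Lambda_r^2/|z|)$.

On $\Gamma$ we have $\Lambda\lesssim\Lambda_r$, $w=o(N)$ and $|\Delta|\gtrsim N|w|$. We take norms in (\ref{loop2}) and absorb $\|w\|_\Gamma^2$. As $\sqrt{r/\ell}\le Nr^{2m+1}$, we get
\begin{equation}\label{wGamma}
\|w\|_\Gamma\lesssim Nr^{2m+1}\Lambda_r^2\qquad\text{on }\Omega(r).
\end{equation}

It remains to bound $\Lambda_r$. Let $\Lambda_r^0$ be defined as $\Lambda_r$ with $Y_0$ in place of $Y$. Choose $\Lambda_*$ larger than $1+\Lambda_r^0$ for all $\ell\le r\le r_0$, and larger than $\Lambda_{r_0}$ for all configurations. If no $C_*$ works for large $N$, there are $N\to\infty$, dyadic $r$ with $r/\ell\to\infty$, and configurations in $\Omega(r)$ such that $\Lambda_{2r}\le\Lambda_*<\Lambda_r$. The first assertion forces $r\to0$.

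By (\ref{dec}) at scale $2r$, the functions $Y(r\zeta)/(Nr^{2m})$ are locally bounded in $\mathbb C_+$. In particular $\Lambda_r$ is bounded. By (\ref{dec}) again, any limit $y$ satisfies $\Im y\le C_L\Im\zeta$ for $|\zeta|\le L$. Also $Y_0(r\zeta)/(Nr^{2m})\to-i\lambda\zeta^{2m}$ for some $\lambda>0$. Divide (\ref{loop2}) at $z=r\zeta$ by $N^2r^{2m}$. By (\ref{wGamma}), the error term is
\[
O\big(r^{2m+2}+(\ell/r)^{2m+1/2}\big)\quad\text{in }L^2(\gamma).
\]
Hence case 2 of Lemma \ref{uni} applies and $y=-i\lambda\zeta^{2m}$. Then $\Lambda_r-\Lambda_r^0\to0$, contradicting $\Lambda_r>\Lambda_*$.
\end{proof}

For $R\ge1$ and $0<\delta\le1$, let $\cG(R)$ be the set of configurations such that
\begin{equation}\label{good}
a-\delta\le x_1,\qquad x_N\le b+\delta,\qquad\ell^{3/2}\int_\R\frac{|D(x)|}{\jb x^{5/2}}\,dx\le R .
\end{equation}

\begin{theorem}\label{rigid}\underline{Rigidity}:
For all $\kappa,\varepsilon>0$ and $\delta\in(0,1]$ there is $R$ such that, for $N$ large and every $\Q\in\mathcal Q(\kappa)$,
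\[
\Q\big(\cG(R)\cap\{|\cN-n_0|\le R\log N\}\big)\ge1-\varepsilon .
\]
\end{theorem}

The deduction from Proposition \ref{descent} is given in Appendix \ref{appA}. We record one consequence of (\ref{good}). Outside $[a-\delta,b+\delta]$ the function $D$ equals a single constant $D(\infty)=O(R\ell^{-3/2})$. Since $\int\varphi\,d\nu=\int\varphi'\,(D(\infty)-D)$, we have
\begin{equation}\label{lip}
\Big|\int\varphi\,d\nu\Big|\lesssim R\,\ell^{-3/2}\sup|\varphi'|\qquad\text{on }\cG(R).
\end{equation}

\section{Convexity at fixed filling number}\label{sconv}

\subsection{The Hessian on rigid configurations}

\begin{proposition}\label{hess}
There is $\delta\in(0,1]$ with the following property. For every $R$ there is $C_R$ such that, for $N$ large, on $\cG(R)$ and for all $v\in\R^N$,
\[
\boxed{\ell^2\,{\rm Hess}\,H(v,v)\ge\sum_iv_i^2-C_R\sum_{|x_i|\le C_R\ell}v_i^2}
\]
\end{proposition}

The proof is a computation with an explicit weight and is postponed to Appendix \ref{appB}. From now on $\delta$ has this value.

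\subsection{A Poincar\'e inequality for two adjacent fillings}

Let $\cG_k=\cG(R)\cap\{\cN=k\}$.

\begin{proposition}\label{local}
For every $R$ there is $C_R$ such that, for $N$ large, every $k$ and every observable $f$,
\[
\inf_{c\in\R}\int_{\cG_k\cup\cG_{k+1}}(f-c)^2d\PP\le C_R\,\ell^2\int_{\cN\in\{k,k+1\}}|\nabla f|^2d\PP .
\]
\end{proposition}

\begin{proof}
Constants may depend on $R$. We may assume that $\cG_k\cup\cG_{k+1}$ has positive measure. Its convex hull $\mathcal C$ is contained in the convex set $\{x_k\le0<x_{k+2}\}=\{\cN\in\{k,k+1\}\}$. We show that $\mathcal C\subset\cG(R')$ for some $R'$ depending only on $R$.

On $\cG(R)$, every interval $[t,2t]$ with $t\ge\ell$ contains a point where $|D|\lesssim(t/\ell)^{3/2}$. On the other hand $N\int_0^t\rho\asymp(t/\ell)^{2m+1}$ for $C\ell\le t\lesssim1$. So the number of eigenvalues in $(0,t]$ is $\asymp(t/\ell)^{2m+1}$ for $C\ell\le t\le b+\delta$, and similarly on the left. Hence on $\cG_k\cup\cG_{k+1}$
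\begin{equation}\label{ri}
\jb{x_i}\asymp r_i:=\ell\,(1+|i-k|)^{\frac1{2m+1}} .
\end{equation}
For $i\ne k+1$ the sign of $x_i$ is fixed, and $x_{k+1}=O(\ell)$. Therefore (\ref{ri}) also holds on $\mathcal C$.

Let $n_x(t)=\#\{i:x_i\le t\}$. Since configurations are ordered, for $x,x'\in\mathcal C$ we have
\[
\int\frac{|n_x(t)-n_{x'}(t)|}{\jb t^{5/2}}dt=\sum_i\Big|\int_{x_i}^{x_i'}\frac{dt}{\jb t^{5/2}}\Big|\asymp\sum_ir_i^{-5/2}|x_i-x_i'| .
\]
On $\cG_k\cup\cG_{k+1}$ the left side is $O(\ell^{-3/2})$, by (\ref{good}). The right side is a norm of $x-x'$, so this bound extends to $\mathcal C$. As $\cN$ varies by at most one on $\mathcal C$, we get $\mathcal C\subset\cG(R')$.

By Proposition \ref{hess} and (\ref{ri}), for $C$ large the function $H+C\ell^{-2}\sum_{|i-k|\le C}x_i^2$ has Hessian at least $\ell^{-2}$ on $\mathcal C$. Its Gibbs measure on this convex set satisfies the Poincar\'e inequality with constant $\ell^2$ \cite{BL,CL}. The added term is bounded on $\mathcal C$, so removing it changes the constant by a bounded factor \cite{HS}.
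\end{proof}

\section{Determinantal formulae and the filling number}\label{sdet}

\subsection{The kernel and its deformations}

A \emph{bounded tilt} of $\PP$ is a probability measure proportional to $e^{\sum_i\varphi(x_i)}\PP$, where $\sup|\varphi|$ is bounded independently of $N$. It is determinantal, and its kernel $K$ is the Christoffel--Darboux projection for the weight $\varpi=e^{-NV+\varphi}$. We use four facts about such measures.

\begin{enumerate}
\item[(D1)] $\Var\sum_iG(x_i)=\frac12\iint|G(x)-G(y)|^2K(x,y)^2dx\,dy$.

\item[(D2)] The number $S$ of eigenvalues in a given set is distributed as a sum of independent Bernoulli variables \cite{HKPV}. For such sums the local limit theorem holds \cite{Be}: if $s^2=\Var S\to\infty$, then $s\,{\rm Prob}(S=k)-(2\pi)^{-1/2}e^{-(k-\E S)^2/2s^2}\to0$ uniformly in $k$.

\item[(D3)] The tilt changes $K(x,x)$ and $\Var\sum_iG(x_i)$ by at most a factor $e^{2\sup|\varphi|}$. Indeed, let $\mathcal P$ be the space of polynomials of degree less than $N$. Then $K(x,x)=\sup_{q\in\mathcal P}q(x)^2\varpi(x)/\int q^2\varpi$. The variance is the squared Hilbert--Schmidt norm of the map $q\mapsto Gq$ from $\mathcal P$ to $L^2(\varpi)/\mathcal P$, and the tilt only replaces the two norms by equivalent ones.

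\item[(D4)] The Christoffel--Darboux formula reads $(x-y)K(x,y)=\det(\Psi(x),\Psi(y))$. Here $\Psi=\sqrt{\alpha_N\varpi}\,(P_N,P_{N-1})^T$, the $P_j$ are the orthonormal polynomials and $\alpha_N$ is the recurrence coefficient. For $\eta=\Im z>0$ set $B(z)=\int\Psi\Psi^T\frac{\eta\,dx}{|z-x|^2}$. Then
\begin{equation}\label{detB}
\eta^2\Var Y(z)=\det B(z)\le\tfrac14 .
\end{equation}
\end{enumerate}

The equality in (\ref{detB}) is (D1). For the inequality (compare \cite{BD}), note that $\int\Psi\Psi^T\frac{dx}{z-x}$ is $\alpha_N$ times a $2\times2$ block of the resolvent of the Jacobi matrix. By Schur's formula its inverse is $\left(\begin{smallmatrix}\alpha&-1\\-1&\beta\end{smallmatrix}\right)$ with $\Im\alpha,\Im\beta>0$. Thus $\det B=\Im\alpha\,\Im\beta/|\alpha\beta-1|^2$, and
\[
|\alpha\beta-1|\ge|\alpha|\,\Im(\beta-1/\alpha)\ge2\sqrt{\Im\alpha\,\Im\beta}.
\]

Let $\nl=\#\{i:|x_i|\le\ell\}$. By Theorem \ref{rigid} with $f=1$ and by (\ref{ri}), we have $\PP(\nl\le C)\ge\frac12$. Since $\Var\nl\le\E\nl$, it follows that $\E\nl\lesssim1$. By (D2) and (D3), each exponential moment of $\nl$ is bounded under bounded tilts.

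Fix a smooth $\theta:\R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[1,\infty)$. The smoothed filling number $F=\sum_i\theta(x_i/\ell)$ satisfies
\begin{equation}\label{F}
|F-\cN|\le\nl,\qquad|\nabla F|^2\lesssim\ell^{-2}\nl .
\end{equation}
We will use the tilts $\Q_t\propto e^{tF}\PP$ and $\PP_t\propto e^{t\cN}\PP$. By (\ref{F}), for each $L$ there is $\kappa$ such that $\Q_t\in\mathcal Q(\kappa)$ for $|t|\le L$.

\subsection{Variance of the filling number}

\begin{proposition}\label{var}
There is $c>0$ such that, for every $L$ and all $N\ge N_0(L)$, we have $\Var_{\Q_t}\cN\ge c\log N$ for $|t|\le L$. Moreover
\[
\boxed{\Var_\PP\cN\asymp\log N}
\]
\end{proposition}

\begin{proof}
For the lower bound we work under $\Q_t$. Let $r\ge\ell^{1/4}$ be dyadic, let $\vartheta$ be a small constant, and let $z=x+i\eta$ with $2r\le|x|\le3r$ and $\eta=\vartheta r$. The pair $(z,r)$ is admissible. The constants below do not depend on $L$ or $\vartheta$, provided $N$ is large in terms of both.

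Note that $\ell^{-3/2}\eta^{-2}=o(Nr^{2m})$. By Theorem \ref{rigid} and (\ref{lip}), the following holds with probability at least $\frac12$: the numbers $w(z)$ and $w(ijr)$, $j\le m+1$, are $o(Nr^{2m})$, and at least $cNr^{2m}\eta$ eigenvalues lie within $\eta$ of $x$. Together with the variance bound (\ref{detB}), the first property gives $\E_{\Q_t}\Lambda^2\lesssim1$.

Take $g$ as in (\ref{gz}) and $A=A[g]$. Formula (\ref{ibp}) becomes
\[
\E_{\Q_t}[\Phi\,(A-t\partial_gF)]=\E_{\Q_t}[\partial_g\Phi].
\]
Here $|\partial_gF|\lesssim\nl/(\ell r^{2m+1})$, which is $o(N/r)$ in $L^2(\Q_t)$. The choice $\Phi=\bar A$ and Lemma \ref{resid} give $\|A\|_{L^2(\Q_t)}\lesssim N/\eta$. Next choose $\Phi=Y(\bar z)-\E_{\Q_t}Y(\bar z)$. Then
\[
\Im\,\E_{\Q_t}[\partial_g\Phi]=\E_{\Q_t}\sum_i\frac\eta{|z-x_i|^4\,\omega(x_i)}\gtrsim\frac N{\eta^2}.
\]
By Cauchy--Schwarz $\Var Y(z)\gtrsim\eta^{-2}$, that is, $\det B(z)\ge c$.

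Let $\bar B_\pm$ be the average of $B(x+i\eta)$ over $\pm x\in[2r,3r]$. Since $\sqrt{\det}$ is concave on positive $2\times2$ matrices, $\det\bar B_\pm\ge c$. Put $B_\pm=r^{-1}\int_{\pm[r,4r]}\Psi\Psi^Tdx$. Comparing the scalar weights in the integrals gives
\[
\bar B_\pm\le\pi B_\pm+C\vartheta B(ir),\qquad B_\pm\le17B(ir).
\]
As $\det B(ir)\le\frac14$, it follows that $c\le\pi^2\det B_\pm+C\vartheta$. We fix $\vartheta$ so small that $\det B_\pm\gtrsim1$. Then
\[
\int_{-4r}^{-r}\!\int_r^{4r}K(x,y)^2dx\,dy\ge\frac1{64}\Tr(B_+\,{\rm adj}\,B_-)\ge\frac1{32}\sqrt{\det B_+\det B_-}\gtrsim1 .
\]
By (D1), $\Var\cN=\iint_{y\le0<x}K^2$. Summing over $r=4^{-j}r_0\ge\ell^{1/4}$ proves the lower bound.

By (\ref{F}) and this lower bound, for $|t|\le L$ and $N$ large,
\begin{equation}\label{shift}
\frac d{dt}\E_{\Q_t}\cN={\rm Cov}_{\Q_t}(\cN,F)\ge\tfrac12\Var_{\Q_t}\cN .
\end{equation}
Let $s^2=\Var_\PP\cN$. From (\ref{shift}) and (D3) we get $\E_{\Q_1}\cN-\E_\PP\cN\gtrsim s^2$. By Theorem \ref{rigid} and Chebyshev's inequality, both means are $n_0+O(\log N+s)$. Hence $s^2\lesssim\log N$.
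\end{proof}

\subsection{Local estimates}

Let $\fp_k=\PP(\cN=k)$, and let $S_k=\{x_k\le\ell,\ x_{k+1}\ge-\ell\}$, a neighbourhood of $\{\cN=k\}$.

\begin{lemma}\label{pk}
For every $R$ there is $C_R$ such that, for $N$ large and $|k-n_0|\le R\log N$,
\[
C_R^{-1}\fp_k\le\fp_{k+1}\le C_R\,\fp_k,\qquad\PP(S_k)\le C_R\,\fp_k .
\]
\end{lemma}

\begin{proof}
Interpolate linearly between the exponents $tF$ and $t\cN$. The derivative of the mean of $\cN$ along the interpolation is $t\,{\rm Cov}(\cN,\cN-F)$. Hence $\E_{\PP_t}\cN=\E_{\Q_t}\cN+O_L(\sqrt{\log N})$ for $|t|\le L$. Also $\E_\PP\cN=n_0+O(\log N)$. The constant $c$ of Proposition \ref{var} does not depend on $L$. So by (\ref{shift}) we can choose $L=L(R)$ such that each $k$ in the stated range equals $\E_{\PP_t}\cN$ for some $|t|\le L$.

Fix this $t$ and put $Z=e^{-tk}\E e^{t\cN}$. By (D2) and (D3), both $\PP_t(\cN=k)$ and $\PP_t(\cN=k+1)$ are $\asymp(\log N)^{-1/2}$. Thus $\fp_k\asymp\fp_{k+1}\asymp Z(\log N)^{-1/2}$.

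On $S_k$ we have $|\cN-k|\le\nl$, so
\[
\PP(S_k)\le Z\sum_{j\in\mathbb Z}e^{-|j|}\,\E_{\PP_t}\big[e^{(L+1)\nl}\mathbf 1_{\cN=k+j}\big].
\]
The last expectation is the bounded number $\E_{\PP_t}e^{(L+1)\nl}$ times the probability of $\{\cN=k+j\}$ under another bounded tilt. By (D2) and (D3), this probability is $O((\log N)^{-1/2})$ uniformly in $j$.
\end{proof}

\section{The relaxation time}\label{sglue}

\subsection{Functions of the eigenvalues}

By (\ref{F}) and Proposition \ref{var}, $\Var F\gtrsim\log N$ and $\E|\nabla F|^2\lesssim\ell^{-2}$. Hence
\begin{equation}\label{lower}
\tau_N^{\rm eig}\gtrsim N\ell^2\log N .
\end{equation}

For the upper bound we restate Theorem \ref{rigid}. For each $\varepsilon>0$ there is $R(\varepsilon)$ such that, for $N$ large and every observable $f$,
\begin{equation}\label{hardy}
\E[f^2\mathbf 1_{\mathcal B}]\le\varepsilon\big(\E f^2+\ell^2\E|\nabla f|^2\big),\qquad
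\mathcal B=\cG(R(\varepsilon))^c\cup\{|\cN-n_0|>R(\varepsilon)\log N\}.
\end{equation}
Indeed, this is trivial if $\varepsilon\ell^2\E|\nabla f|^2\ge\E f^2$. Otherwise it is the theorem with $\kappa=1/\varepsilon$.

Fix $\varepsilon\le\frac12$, and let $J$ be the set of integers $k$ with $|k-n_0|\le R(\varepsilon)\log N$. Lemma \ref{pk} gives $C_0$ such that $\PP(S_k)\le C_0\fp_k$ for $k\in J$. The function
\[
\big(1-(x_k)_+/\ell\big)_+\big(1-(-x_{k+1})_+/\ell\big)_+
\]
equals $1$ on $\{\cN=k\}$ and vanishes outside $S_k$, and its squared gradient is at most $2\ell^{-2}$. Apply (\ref{hardy}) to it, with $\varepsilon/3C_0$ in place of $\varepsilon$. Defining $\cG_k$ with $R=\max\{R(\varepsilon),R(\varepsilon/3C_0)\}$, we obtain
\begin{equation}\label{sector}
\PP(\cG_k)\ge(1-\varepsilon)\,\fp_k\qquad\text{for every }k\in J .
\end{equation}

Now let $f$ be an observable, and for $k\in J$ let $f_k$ be its mean over $\cG_k$. We sum Proposition \ref{local} over $k$, and use (\ref{sector}) and $\fp_k\asymp\fp_{k+1}$. This gives
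\begin{equation}\label{two}
\sum_{k\in J}\int_{\cG_k}(f-f_k)^2d\PP+\sum_{k,k+1\in J}(\fp_k+\fp_{k+1})(f_{k+1}-f_k)^2\le C_\varepsilon\,\ell^2\,\E|\nabla f|^2 .
\end{equation}
Extend $(f_k)$ to $\mathbb Z$ by its values at the two ends of $J$. By (D2) we may write $\cN=\sum_j\beta_j$ in law, with independent Bernoulli variables $\beta_j$. The event $\cN-\beta_j=k$ has probability at most $\fp_k+\fp_{k+1}$. So the Efron--Stein inequality gives
\[
\Var f_\cN\le\Big(\sum_j\Var\beta_j\Big)\sum_k(\fp_k+\fp_{k+1})(f_{k+1}-f_k)^2\le C_\varepsilon\,\ell^2\log N\;\E|\nabla f|^2 .
\]
Let $c=\E f_\cN$. The complement of $\bigcup_{k\in J}\cG_k$ is contained in $\mathcal B$. Applying (\ref{hardy}) to $f-c$, we find
\[
\E(f-c)^2\le2\sum_{k\in J}\int_{\cG_k}(f-f_k)^2d\PP+2\Var f_\cN+\varepsilon\,\E(f-c)^2+\varepsilon\ell^2\E|\nabla f|^2 .
\]
With $\varepsilon=\frac12$ this proves
\begin{equation}\label{upper}
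\boxed{\Var f\le C\,\ell^2\log N\;\E|\nabla f|^2}
\end{equation}

The same estimates identify the slow variable. Assume $\E f=0$ and compare $f$ with $f_\cN\mathbf 1_{\cN\in J}$. By (\ref{sector}), $\sum_{k\in J}f_k^2(\fp_k-\PP(\cG_k))\le2\varepsilon\E f^2$. Together with (\ref{hardy}) and (\ref{two}) this gives
\begin{equation}\label{slow}
\E\Var(f\mid\cN)\le6\varepsilon\Var f+C_\varepsilon\,\ell^2\,\E|\nabla f|^2 .
\end{equation}

\subsection{Functions of the matrix}\label{smatrix}

Write $M=U{\rm diag}(x)U^*$, where $U$ is Haar distributed and independent of $x$. For an observable $f(M)$, let $\bar f(x)$ and $s(x)^2$ be its mean and variance over $U$. Both $\bar f$ and $s$ are observables, and their squared gradients are at most $\int|\nabla f|^2dU$.

The first non-zero eigenvalue of the Laplacian of $U(N)$, for the Hilbert--Schmidt metric, is $N$. The map $U\mapsto M$ is Lipschitz with constant $2\max_i|x_i|$. Hence $s^2\lesssim N^{-1}\int|\nabla f|^2dU$ outside $\mathcal B$. Applying (\ref{hardy}) to $s$ with $\varepsilon=\frac12$, and using $N^{-1}\le\ell^2$, we get
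\[
\E s^2\lesssim\ell^2\,\E|\nabla f|^2 .
\]
Now $\Var f=\Var\bar f+\E s^2$ and $\E\Var(f\mid\cN)=\E\Var(\bar f\mid\cN)+\E s^2$. So (\ref{upper}) and (\ref{slow}) hold for all observables of the matrix.

\section{Conclusion and outlooks}

Collecting Proposition \ref{var}, the bounds (\ref{lower}), (\ref{upper}), (\ref{slow}) and Section \ref{smatrix}, we have established the following result.

\begin{theorem}\label{main}
Let $m\ge1$, and let $(V_N)$ be a sequence of polynomial potentials which is critical of order $m$ in the sense of Definition \ref{crit}. There are $c,C>0$ such that, for all large $N$, the relaxation times of the Hermitian matrix model satisfy
\[
\boxed{c\,N^{\frac{2m-1}{2m+1}}\log N\le\tau_N^{\rm eig}\le\tau_N\le C\,N^{\frac{2m-1}{2m+1}}\log N}
\]
and the filling number satisfies $c\log N\le\Var\cN\le C\log N$. Moreover, for each $\varepsilon>0$ there is $C_\varepsilon$ such that, for all large $N$ and every observable $f$ of the matrix,
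\[
\E\Var(f\mid\cN)\le\varepsilon\Var f+C_\varepsilon N^{-\frac2{2m+1}}\,\E|\nabla f|^2 .
\]
\end{theorem}

In terms of the double scaling length, $\tau_N\asymp\ell^{-(2m-1)}\log(1/\ell)$. The dynamical exponent of the $(2m,1)$ point is therefore $2m-1$, and the logarithm is the variance of the filling number. The last inequality shows that a normalized eigenfunction at the spectral gap is a function of $\cN$, up to an error tending to $0$ in $L^2$.

Several questions are left open. We have not proved that $\tau_N/(N\ell^2\log N)$ converges when the rescaled couplings do. It would be interesting to express such a limit through the Lax pair of the Painlev\'e II hierarchy used in \cite{BE,MC}. Our argument also does not treat the logarithmic Sobolev constant, or other values of the Dyson index, for which Section \ref{sdet} would need a substitute.

\appendix

\section{Appendix: Proof of the rigidity theorem}\label{appA}

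By (\ref{Omega}) we can choose a dyadic $r_*$, with $r_*/\ell$ large but bounded, such that $\Omega=\Omega(r_*)$ has $\Q$-probability at least $1-\varepsilon/2$. We work on $\Omega$ and write $\xi=\xi(z,r_*)$. By Proposition \ref{descent} and (\ref{loop2}), for admissible $(z,r_*)$,
\begin{equation}\label{stab}
|w(z)|\,|Y(z)+Y_0(z)|\le C\,N|z|^{2m}\,\frac{\Lambda\,(1+\xi)}\eta .
\end{equation}
Here, and from (\ref{law}) on, constants may depend on $\kappa,\varepsilon,\delta$.

\subsection{Inside the support}

Let $z=x+i\eta$ with $x\in[a,b]$, $|x|\ge r_*$ and $0<\eta\le c_0|x|$. Formula (\ref{dec}), at a dyadic scale comparable to $|x|$, gives $\Im Y(z)\le CN|x|^{2m-1}\eta$ with $C$ independent of $r_*$. On the other hand $\arg\sigma(z)\in[\frac\pi4,\frac{3\pi}4]$ and $|\sigma(z)|\gtrsim\sqrt{\eta/|x|}$. If $c_0$ is small and $r_*/\ell$ is large, the argument of $p(z)h(z)$ is small, so that
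\[
-\Im Y_0\gtrsim|Y_0|\asymp N|x|^{2m}|\sigma|,\qquad\Im Y\le C\sqrt{c_0}\,|Y_0| .
\]
We fix $c_0$ so small that this implies $|Y+Y_0|\gtrsim|Y_0|$. Then $|Y+Y_0|\gtrsim|Y_0|+|w|\gtrsim N|z|^{2m}|\sigma|\Lambda$, and (\ref{stab}) yields
\begin{equation}\label{law}
|w(z)|\lesssim\frac{1+\xi}{\eta\,|\sigma(z)|}\qquad\text{for }\ \eta_x:=\frac{c_0}{N|x|^{2m}}\le\eta\le c_0|x| .
\end{equation}

Let $d(x)=\nu((x,\infty))$, so that $D=d(0)-d$. Its harmonic extension $d(z)=\frac1\pi\Im\int\log(z-t)\,d\nu(t)$ satisfies $\pi|\nabla d|=|w|$. Join $x$ to $ir_*$ as follows: go vertically to $x+ic_0|x|$, follow the ray towards the origin until $|\Re z|=r_*$, and finish with a straight segment.

By (\ref{dec}), the last segment contributes $O(1)$ to $\int|w||dz|$. By (\ref{law}) and Lemma \ref{resid}, the ray and the part of the vertical segment above $\eta_x$ contribute $O(\log(2|x|/\ell)/|\sigma(x)|)$ in mean. For the part below $\eta_x$ we average in $x$. For $r_*\le r\lesssim1$ and $\eta\le r$, formula (\ref{dec}) gives
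\[
\int_{r\le|x|\le2r}|w(x+i\eta)|\,dx\lesssim Nr^{2m+1}\log(2r/\eta).
\]
The integral of this bound over $0<\eta<\eta_r$ is $O(r\log(2r/\ell))$. Finally, $d$ varies by $O(1)$ on $[-2r_*,2r_*]$, by Lemma \ref{apriori}. Taking first $r=r_*$ and then summing over scales, we obtain
\begin{equation}\label{L1}
\E_\Q\mathbf 1_\Omega|d(0)-d(ir_*)|\lesssim1,\qquad
\E_\Q\mathbf 1_\Omega\int_{[a,b]\cap[-r,r]}|D|\,dx\lesssim r\log(2r/\ell)\quad(r\ge\ell).
\end{equation}

\subsection{Absence of outliers}

Let $\|\nu\|_*=\sup\{\int\varphi\,d\nu:|\varphi|\le1,\,|\varphi'|\le1\}$ and $e=N^{-2/5}$. Choose $x'\in[a,a+e]$ and $x''\in[b-e,b]$ at which $|D|\le e^{-1}\int_a^b|D|$. Since $\nu$ has mass zero, at most $CNe^{3/2}+|D(x')|+|D(x'')|$ eigenvalues lie outside $(x',x'']$. Integrating by parts inside this interval, we get $\|\nu\|_*\lesssim Ne^{3/2}+e^{-1}\int_a^b|D|$. By (\ref{L1}),
\begin{equation}\label{BLnorm}
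\E_\Q\mathbf 1_\Omega\|\nu\|_*\lesssim N^{2/5}\log N .
\end{equation}

Let $\psi:\R\to[0,1]$ be smooth, equal to $0$ on $[a-\delta/2,b+\delta/2]$ and to $1$ outside $[a-\delta,b+\delta]$, with derivatives bounded uniformly in $N$. Put $g=\psi/(ph\sigma)$. This is smooth, because $ph$ has no real zero outside $[a,b]$. Expanding around $N\rho$ gives
\[
A[g]=N\sum_i\psi(x_i)-\iint g[x,y]\,d\nu(x)d\nu(y)=N\sum_i\psi(x_i)+O(\|\nu\|_*^2).
\]
Let $\chi=\min\{1,(2-N^{-0.45}\|\nu\|_*)_+\}$, so that $|\partial_i\chi|\le N^{-0.45}$. Formula (\ref{ibp}) with $\Phi=f^2\chi$ gives
\[
N\,\E_\Q\Big[\chi\sum_i\psi(x_i)\Big]\lesssim N^{0.9}+\ell^{-1}N^{1/2}+N^{0.55}=o(N),
\]
since $\ell^{-1}\le N^{1/3}$. By (\ref{BLnorm}), $\Q(\Omega\cap\{\chi\ne1\})=o(1)$. So the event $\Omega'$ that $\Omega$ holds and all eigenvalues lie in $[a-\delta,b+\delta]$ has probability at least $1-\varepsilon/2-o(1)$.

\subsection{The filling number and the exterior of the support}

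Fix a large radius $L$. On $\Omega'$ and on the circle $|z|=L$ we have $|Y+Y_0|\gtrsim N$, $\Lambda\lesssim1$ and $|w|\lesssim N$. Using (\ref{stab}) where $|\Im z|\ge1/N$, we find that $X=\oint_{|z|=L}|w||dz|$ satisfies $\E_\Q\mathbf 1_{\Omega'}X\lesssim\log N$. Cauchy's formula gives $|\int x^2d\nu|\lesssim X$, and $|w(z)|\lesssim X|z|^{-2}$ for $|z|\ge2L$. In particular $|d(2iL)|\lesssim X$.

Join $2iL$ to $\frac12b_\infty(1+ic_0)$ by a fixed path in $\mathbb C_+$ avoiding the zeros of $h_\infty$. On this path $|Y+Y_0|\gtrsim N$ by Proposition \ref{descent}, so $|w|\lesssim1+\xi$. Continue to $ir_*$ along the ray, as before. With (\ref{law}) and (\ref{L1}) we obtain
\begin{equation}\label{fill}
\E_\Q\mathbf 1_{\Omega'}|\cN-n_0|=\E_\Q\mathbf 1_{\Omega'}|d(0)|\lesssim\log N .
\end{equation}

Outside $[a,b]$ we have $x\,d(x)\ge0$, and $\int x^2d\nu=2\int x\,d(x)\,dx$. Hence $\int_{\R\setminus[a,b]}|d|\lesssim X+\int_a^b|d|$, which is $O(\log N)$ in mean on $\Omega'$. So $\R\setminus[a,b]$ contributes $O(\ell^{3/2}\log N)$ in mean to the last expression in (\ref{good}). By (\ref{L1}), the interval $[a,b]$ contributes $O(\sum_{j\ge0}(1+j)2^{-3j/2})=O(1)$. Markov's inequality, applied to this expression and to (\ref{fill}), proves Theorem \ref{rigid}.

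\section{Appendix: Proof of the Hessian estimate}\label{appB}

We have
\[
{\rm Hess}\,H(v,v)=N\sum_iV''(x_i)v_i^2+\sum_{i\ne j}\frac{(v_i-v_j)^2}{(x_i-x_j)^2}.
\]
Write $u=\jb x/\ell\ge1$, and introduce a positive weight and a truncated kernel:
\[
g(x)=\frac{1-\frac12u^{-1/4}}{\jb x^{2m}h(x)},\qquad k(x,y)=\frac1{\max\{(x-y)^2,\ \ell\jb{x+y}\}} .
\]
With $g_i=g(x_i)$, we have $(v_i-v_j)^2\ge v_i^2(1-g_j/g_i)+v_j^2(1-g_i/g_j)$. Since $k$ is symmetric, ${\rm Hess}\,H(v,v)\ge\sum_iU(x_i)v_i^2$, where
\[
U(x)=NV''(x)+2\sum_j\psi_x(x_j),\qquad\psi_x(y)=k(x,y)\Big(1-\frac{g(y)}{g(x)}\Big).
\]
We split $U=NU_0+E_1+E_2$, with
\[
U_0(x)=V''(x)+2\,{\rm p.v.}\!\!\int\Big(1-\frac{g(y)}{g(x)}\Big)\frac{\rho(y)\,dy}{(x-y)^2},\qquad E_2=2\int\psi_x\,d\nu .
\]
Thus $E_1$ is the effect of the truncation on the integral against $N\rho$.

\subsection{The main term}

Let $\cL\varphi(x)={\rm p.v.}\int\frac{\varphi(x)-\varphi(y)}{(x-y)^2}dy$. On $(a,b)$ we have $V'=2\,{\rm p.v.}\int\frac{\rho(y)dy}{x-y}$, hence $V''=2\cL\rho$ and
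\[
U_0=\frac{2\cL(g\rho)}g .
\]
Write $2\pi g\rho=s\,(1-\chi)$, where $s=\sqrt{(b-x)(x-a)}\,\mathbf 1_{[a,b]}$ and $\chi=1-p(x)\jb x^{-2m}(1-\frac12u^{-1/4})$. Since $\cL s=\pi$ on $(a,b)$,
\begin{equation}\label{three}
\pi gU_0=\pi-s(0)\cL\chi-\cL\big((s-s(0))\chi\big).
\end{equation}

For $j\le2$ we have $\chi^{(j)}=O(u^{-1/4}\jb x^{-j})$. For $|x|\ge\ell$, the $j$th derivative of $\chi-\frac12|\ell/x|^{1/4}$ is $O(\ell|x|^{-1-j})$, and the integral of its modulus over $[-\ell,\ell]$ (for $j=0$) is $O(\ell)$. So $\cL$ of this difference is $O(\ell x^{-2}\log(2u))$ for $|x|\ge2\ell$. Next, $\cL|x|^{-1/4}$ is a constant times $|x|^{-5/4}$. The substitution $y\to1/y$ shows that this constant is
\[
\frac12\int_\R\frac{2-|y|^{1/4}-|y|^{-1/4}}{(1-y)^2}\,dy<0 .
\]
For $|x|\le2\ell$ we simply have $\cL\chi=O(1/\ell)$. Therefore, for all $x$,
\[
-\cL\chi(x)\ge\frac{c\,u^{-1/4}-Cu^{-1/2}}{\jb x}.
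\]

The last term of (\ref{three}) is $O(u^{-1/4})$ on $(a,b)$. Away from the endpoints, this holds because $(s-s(0))\chi$ is $O(\ell^{1/4}\jb y^{3/4})$ at every $y$, and its second derivative near $x$ is $O(u^{-1/4}/\jb x)$. Near the endpoints, $\chi$ and its derivatives are $O(\ell^{1/4})$. There we cut $\chi$ off near the origin and use
\[
\cL(s\varphi)(x)=\pi\varphi(x)+\pi\big(x-\tfrac{a+b}2\big)\varphi'(x)+O(\sup|\varphi''|).
\]
The piece of $\chi$ that was removed has integral $O(\ell^{1/4})$ in absolute value, and contributes $O(\ell^{1/4})$.

A term $O(u^{-1/4})$ is at most $\frac\pi2+Cu^{-1/2}$. Also $1/g\asymp\jb x^{2m}$ and $N\jb x^{2m-1}=\ell^{-2}u^{2m-1}$. We conclude that on $(a,b)$
\begin{equation}\label{U0}
NU_0(x)\ge cN\jb x^{2m}+\ell^{-2}\big(c\,u^{2m-5/4}-Cu^{2m-3/2}\big).
\end{equation}

To pass the endpoints, write
\[
U_0=V''+\frac{g'}g\,\Re(V'-ph\sigma)+\frac2{g(x)}\int\frac{g(x)-g(y)-g'(x)(x-y)}{(x-y)^2}\,\rho(y)\,dy .
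\]
Since $g\rho$ is bounded, this expression is equicontinuous near $a$ and $b$, uniformly in $N$. Near these points the term in $\ell^{-2}$ of (\ref{U0}) is $o(N)$. So (\ref{U0}) holds on $[a-\delta,b+\delta]$, with a smaller $c$, for some $\delta>0$ independent of $N$ and $R$.

\subsection{The two errors}

Let $e=\sqrt{\ell\jb x}$. From the definition, $k(x,y)\asymp((x-y)^2+e^2)^{-1}$ and $|\partial_yk|\lesssim k^{3/2}$. The kernel $k(x,x+t)$ differs from $t^{-2}$ only if $|t|\le2e$. For such $t$ we have $\jb{x+t}\asymp\jb x$ and
\[
|k(x,x+t)-k(x,x-t)|\lesssim\frac{|t|}{\jb x\,e^2},
\]
\[
\Big(1-\frac{g(x+t)}{g(x)}\Big)\rho(x+t)=\alpha t+O\big(t^2\jb x^{2m-2}+|t|^{3/2}\jb x^{2m}\big),
\]
where $\alpha=O(\jb x^{2m-1})$ does not depend on $t$. The term in $|t|^{3/2}$ accounts for the endpoints. Pairing $t$ with $-t$ in the linear term, we get
\[
|E_1|\lesssim N\jb x^{2m-2}e+N\jb x^{2m}e^{1/2}\lesssim\ell^{-2}u^{2m-3/2}+\ell^{1/4}N\jb x^{2m}.
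\]

Finally $E_2=-2\int\psi_x'D$, so on $\cG(R)$ we have $|E_2|\le2R\ell^{-3/2}\sup_y\jb y^{5/2}|\psi_x'(y)|$. Using $|g'(y)|\lesssim g(y)/\jb y$ and the bounds on $k$,
\[
|\psi_x'(y)|\lesssim
\begin{cases}
\jb x^{2m-2}\jb y^{-2m-1}&\text{if }\jb y\le\frac12\jb x,\\
\ell^{-1}\jb x^{-2}&\text{if }\frac12\jb x\le\jb y\le2\jb x,\\
\jb y^{-3}&\text{if }\jb y\ge2\jb x .
\end{cases}
\]
In the middle range we used $|1-g(y)/g(x)|\lesssim|x-y|/\jb x$. Since $m\ge1$, it follows that
\[
|E_2|\lesssim R\ell^{-2}\big(u^{2m-2}+u^{1/2}+1\big)\lesssim R\ell^{-2}u^{2m-3/2}.
\]
Combining these bounds with (\ref{U0}), for $N$ large and $x\in[a-\delta,b+\delta]$,
\[
\ell^2U(x)\ge c\,u^{2m-5/4}-CR\,u^{2m-3/2}.
\]
The right side is bounded below, and it exceeds $1$ once $u$ is larger than a constant depending on $R$. This proves Proposition \ref{hess}.

\end{document}
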